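\documentclass[a4paper,11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{The Coulomb gap of a quenched lattice Coulomb gas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Electrons that sit on the sites of a disordered solid and repel each other through the $1/r$ interaction are described by a Gibbs measure known as the Coulomb glass.
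In 1975, Efros and Shklovskii predicted that in dimension $d=2,3$, the fraction of sites whose energy lies within $E$ of the Fermi level is at most of order $E^d$.
Their argument supposes that such sites do not cluster, and to our knowledge it has remained heuristic.
For a lattice analogue of the Coulomb gases of Rouault, Bardenet and Ma\"ida (2025) in a frozen random background, we prove the bound $E^{d-o(1)}$ as soon as the background charges have a Gaussian component, however small.
At temperature $T$, the same bound holds with $E+T$ in place of $E$.
For a constant background and Gaussian site energies, we prove that the gap exists, with the weaker bounds $E^{6/5-o(1)}$ for $d=3$ and $\mathcal O(E/\sqrt{\log(1/E)})$ for $d=2$.
A key step is a tail bound on the electrostatic potential that is uniform in the size of the system.
\end{abstract}

\section{Introduction}
\label{s:intro}

The \emph{Coulomb glass} is the standard model for localized electrons in a doped semiconductor \cite{SE84}.
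Each site $x$ of a cube $\Lambda\subset\Z^d$, $d\in\{2,3\}$, holds $n_x\in\{0,1\}$ electrons, and a configuration has energy
\begin{equation}
\label{e:H}
H(n)=\frac12\sum_{x\neq y}\frac{(n_x-\nu_x)(n_y-\nu_y)}{|x-y|}+\sum_x V_xn_x .
\end{equation}
The \emph{background} charges $\nu_x$ and the site energies $V_x$ are frozen, and at least one of the two families is random.
The chemical potential is included in $V$, so that the Fermi level is $0$.
The cost of placing an electron at $x$ is
\begin{equation}
\label{e:eps}
\eps_x=V_x+\sum_{y\ne x}\frac{n_y-\nu_y}{|x-y|}.
\end{equation}
Given $E>0$, we call $x$ \emph{soft} if $|\eps_x|\le E$.
Without interaction, and for site energies with a smooth positive density, the fraction of soft sites is of order $E$.

Following Pollak \cite{Pol70}, Efros and Shklovskii \cite{ES75} argued that the interaction depletes the soft sites, an effect they named the \emph{Coulomb gap}.
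In a ground state, moving an electron from $x$ to an empty site $y$ cannot lower the energy, that is,
\begin{equation}
\label{e:ES}
\eps_y-\eps_x\geq \frac1{|x-y|}.
\end{equation}
An occupied soft site and an empty soft site are thus at least $1/(2E)$ apart.
If the two kinds are evenly mixed in space, it follows that
\begin{equation}
\label{e:law}
\text{the fraction of soft sites is } \mathcal O(E^d).
\end{equation}
In other words, the density of states vanishes at the Fermi level at least as fast as $E^{d-1}$.
This prediction underlies the Efros--Shklovskii law of hopping conductivity, and the gap has been observed in tunneling experiments \cite{ML95}.

The difficulty lies in the mixing hypothesis.
Inequality \eqref{e:ES} says nothing about two soft sites of the same kind, so it allows large regions crowded with empty soft sites only.
Simulations do show some segregation of this type \cite{DLR84}.
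We know of no proof of \eqref{e:law}, or even of the bound $o(E)$ that expresses the existence of a gap.

Our starting point is a work on numerical integration.
Rouault, Bardenet and Ma\"ida \cite{RBM25} consider a Coulomb gas confined by the field of a frozen random background, which they call a \emph{quenched} Gibbs measure.
Their key idea is that the background acts only through its potential, so that it can be traded for a deterministic one once the difference of potentials is controlled uniformly in space, for a regularized kernel.
They also suggest restricting the particles to a discrete set.
On a lattice, the resulting model is \eqref{e:H}.
We too trade the background for its mean, to bound the potential felt by the electrons.
The randomness of the background then supplies random one-body potentials at every length scale, and we average over them.

Our first result, Theorem~\ref{t:background}, is the law \eqref{e:law} with $E^{d-o(1)}$ in place of $E^d$, whenever the background has a Gaussian component.
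The site energies play no role in it and may vanish.
The result also holds at temperature $T$, with $E+T$ in place of $E$.

Our second result, Theorem~\ref{t:site}, concerns the case where the Gaussian component sits in the site energies.
This includes the most studied version of the model, where $\nu\equiv1/2$.
We prove that the Coulomb gap exists in both dimensions, with a power law when $d=3$, but we do not reach the exponent in \eqref{e:law}.

Section~\ref{s:results} contains the definitions and statements, and Section~\ref{s:discussion} lists what remains open.
The theorems are proved in Section~\ref{s:gap}, and the bound on the potential in Section~\ref{s:potential}.
Four elementary lemmas are proved in the appendix.

\subsection*{Related work}

\subsubsection*{The Coulomb gap}
The physics literature supports \eqref{e:law} through self-consistent equations \cite{Efr76}, replica mean-field theory \cite{MP07} and simulations \cite{DLR84,MRD92,GP09}; see \cite{MW15} for a review of the stability argument.
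The mean-field theory also predicts that temperature fills the gap up to a density of states of order $T^{d-1}$.
Whether \eqref{e:law} is saturated has long been debated.
The exponents fitted in \cite{MRD92} are larger than predicted, and a much harder gap is expected at very low energy when $d=3$ \cite{Efr76}.
We are only concerned with upper bounds.
Random background charges are the source of disorder in the classical impurity band model \cite{SE84} and in models of arrays of metallic grains \cite{CSS12}.

\subsubsection*{The potential of a Coulomb gas}
The uniform estimate of \cite{RBM25} is macroscopic.
It is derived from the concentration inequality of \cite{CHM18} and feeds into the large deviations principle of \cite{GZ19}.
We need a bound of order one on the scale of the lattice, so we cannot quote it, and we use a maximum principle instead.
This tool is classical in potential theory \cite{Lan72}, and Thoma \cite{Tho25} has developed a version of it for continuous Coulomb gases at positive temperature.

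\subsubsection*{Averaging over the disorder}
Lemma~\ref{l:volume} is a many-body counterpart of the estimates of Wegner \cite{Weg81} and Minami \cite{Min96} for random Schr\"odinger operators.
Its proof is related to the isolation lemma \cite{MVV87}.
The use of the concavity of the ground state energy in a Gaussian tilt, in Section~\ref{s:two}, goes back to Aizenman and Wehr \cite{AW90}.
What we add is that a region enters these estimates through its capacitance instead of its volume, and that they can be applied on many scales at once.

\section{Definitions and main results}
\label{s:results}

Let $d\in\{2,3\}$ and $\Lambda=\{1,\dots,N\}^d$.
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for $\ell^p$ norms, and $\langle\cdot,\cdot\rangle$ for the inner product of $\R^\Lambda$.
Elements of $\R^\Lambda$ are extended by zero to $\Z^d$.

\begin{definition}[Potentials]
Let $g(x)=1/|x|$ for $x\in\Z^d\setminus\{0\}$, and $g(0)=0$.
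The potential of a finitely supported charge $q:\Z^d\to\R$ is $U^q(x)=\sum_y g(x-y)q(y)$.
\end{definition}

The interaction is $1/r$ in both dimensions: a planar sample sits in three-dimensional space.
With this notation, \eqref{e:eps} reads $\eps_x=V_x+U^{n-\nu}(x)$.

\begin{assumption}
\label{a:disorder}
There are constants $m\in(0,1)$, $s,W\ge0$ and $A>0$, independent of $N$, such that
\[
\nu=\nu^0+s\,\xi,\qquad V=V^0+W\xi',
\]
where the random vectors $\nu^0,V^0,\xi,\xi'\in\R^\Lambda$ are independent, and
\begin{itemize}
\item $\xi$ and $\xi'$ are standard Gaussian vectors;
\item the $\nu^0_x$ are i.i.d., with values in $[0,1]$ and mean $m$;
\item $\EE\exp(|V^0_x|/A)\le2$ for every $x$.
\end{itemize}
\end{assumption}

For instance, $\nu^0$ can be constant or have Bernoulli entries, and $V^0$ can be any bounded field, random or not.
The letters $c,C$ denote positive constants that depend only on $d,m,s,W,A$, and that may change from line to line.
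By Hoeffding's lemma, for deterministic $v\in\R^\Lambda$ and $a\ge 0$,
\begin{equation}
\label{e:hoeffding}
\PP\big(|\langle v,\nu-m\rangle|>a\|v\|_2\big)\le 2e^{-ca^2}.
\end{equation}

\begin{definition}[Quenched Gibbs measure]
Given $(\nu,V)$ and $T>0$, the quenched Gibbs measure is the probability measure on $\{0,1\}^\Lambda$ proportional to $\exp(-H/T)$, with $H$ as in \eqref{e:H}.
For $T=0$, it is the uniform measure on the minimizers of $H$.
We denote by $\PP$ the joint law of the disorder and of a configuration $n$ drawn from this measure.
The limiting fraction of soft sites is
\[
\cN(E,T)=\limsup_{N\to\infty}\frac1{N^d}\sum_{x\in\Lambda}\PP(|\eps_x|\le E).
\]
\end{definition}

Thus $\cN(E,T)/(2E)$ is the mean density of states in the window $[-E,E]$.
We can now state the Efros--Shklovskii bound.

\begin{theorem}
\label{t:background}
Let $d\in\{2,3\}$, and let Assumption~\ref{a:disorder} hold with $s>0$.
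Then, for all $E>0$ and $T\geq0$ such that $\delta:=E+T\le1/2$,
\[
\cN(E,T)\le \delta^{d}\exp\Big(C\sqrt{\log(1/\delta)}\Big).
\]
In particular, the mean density of states is at most
\begin{enumerate}
\item $E^{d-1-o(1)}$ in the window $[-E,E]$ for the ground state, as $E\to0$;
\item $T^{d-1-o(1)}$ in the window $[-T,T]$ at temperature $T$, as $T\to0$.
\end{enumerate}
\end{theorem}

The next result allows $s=0$, and in particular a constant background.

\begin{theorem}
\label{t:site}
Let Assumption~\ref{a:disorder} hold with $W>0$.
\begin{enumerate}
\item If $d=3$, then for all $E>0$ and $T\ge0$ such that $\delta:=E+T\le1/2$,
\[
\cN(E,T)\le \delta^{6/5}\exp\Big(C\sqrt{\log(1/\delta)}\Big).
\]
\item If $d=2$, then $\cN(E,0)\le CE/\sqrt{\log(1/E)}$ for all $E\in(0,1/2]$.
\end{enumerate}
In both dimensions, $\cN(E,0)=o(E)$ as $E\to0$.
\end{theorem}

Both theorems are proved in Section~\ref{s:gap}.
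They rely on the following control of the potential, which plays the role that Propositions 2.11 and 2.12 play in \cite{RBM25}.
Let $\Lambda'$ be the set of sites $x$ such that every point of $\Z^d$ within distance $N^{9/10}$ of $x$ is in $\Lambda$.
Define $\Lambda''$ in the same way with the distance $2N^{9/10}$.
Both sets have cardinality $(1-o(1))N^d$.

\begin{proposition}
\label{p:potential}
Under Assumption~\ref{a:disorder}, for all $N$, $T\in[0,1]$, $x\in\Lambda'$ and $a\ge0$,
\[
\PP\big(|U^{n-\nu}(x)|>a\big)\le C\exp(-c\sqrt a).
\]
\end{proposition}

This is a screening statement.
When $s>0$, the potential $U^{\nu-m}(x)$ of the background fluctuations has a variance of order $N$ for $d=3$, and $\log N$ for $d=2$.
The electrons cancel it up to a term of order one.

Let us outline the proof of Theorem~\ref{t:background}.
Consider an annulus of radius $\ell$ around a site $x$.
One Gaussian coordinate of the background shifts the potential on this annulus, like a gate voltage $t$.
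If the annulus contains a soft site, then changing $t$ by about $E$ pushes one unit of charge in or out.
By Proposition~\ref{p:potential}, the charge moves on average by only about $\ell$ units per unit of voltage.
Hence the annulus contains a soft site with probability at most about $E\ell$, whatever its volume.
Using one gate per annulus, these bounds multiply over well-separated scales.
It is therefore very unlikely that many dyadic annuli of radius less than $1/E$ around $x$ all contain soft sites.
Finally, a set in which every point sees the other points on few scales is small.
So a cube of side $1/E$ contains few soft sites, of either kind.
Inequality \eqref{e:ES} is never used.

\section{Discussion and perspectives}
\label{s:discussion}

\subsubsection*{A constant background}
When $s=0$, the exponent in \eqref{e:law} remains open.
Site energies only supply gate voltages of size $\ell^{-d/2}$ at scale $\ell$, and we do not know how to show that the charge responds proportionally on so short a range.
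This replaces the capacitance $\ell$ by $\ell^{1+d/2}$, whence the exponent $6/5$.
Theorem~\ref{t:background} holds for every $s>0$, but our constant diverges as $s\to0$.

\subsubsection*{Extensions}
We have not removed the factor $\exp(C\sqrt{\log(1/\delta)})$, and we prove no lower bound on $\cN$.
Our averaging needs a Gaussian component, so it does not cover uniformly distributed site energies with a constant background.
It would also be interesting to treat a background of point charges at random positions, as in \cite{RBM25}, where the gates would have to come from small displacements of the charges.

\section{Proofs: the Coulomb gap}
\label{s:gap}

In this section we take Proposition~\ref{p:potential} for granted.
For $j\ge0$, let
\[
A_j=\{y\in\Z^d:\ 2^j\le|y|<2^{j+1}\}.
\]

\subsection{Three lemmas}

The first lemma builds the gates, and the second one counts points.
Their proofs are in Appendix~\ref{s:appendix}.

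\begin{lemma}
\label{l:gates}
There exist an integer $p\ge1$, depending only on $d$, and even functions $f_j:\Z^d\to\R$, $j\ge p$, supported in $\{|y|\le2^{j+p}\}$, whose potentials $u_j=U^{f_j}$ satisfy the following.
\begin{enumerate}
\item For $y\in A_j$, we have $u_j(y)\ge1$ and $\sum_{i\ge p,\,|i-j|\ge p}|u_i(y)|\le1/4$.
\item With $\ell=2^j$, we have $\|f_j\|_1\le C\ell$, $\|f_j\|_2\le C\ell^{1-d/2}$ and $\|u_j\|_2\le C\ell^{d/2}$.
\item For all $v\in\ell^2(\Z^d)$, we have $\sum_{j\ge p}4^{-j}\|f_j\star v\|_2^2\le C\|v\|_2^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{l:count}
Let $Y\subset\Z^d$ be finite.
If, for every $x\in Y$, the set $Y$ meets at most $k$ of the annuli $x+A_j$, $j\ge0$, then $\#Y\le7^{dk}$.
\end{lemma}

The third lemma is the core of the argument.
It applies to any energy function on $\{0,1\}^\Lambda$, a site being soft when flipping it changes the energy by at most $E$ in absolute value.
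For \eqref{e:H}, this agrees with the earlier definition.

\begin{lemma}
\label{l:volume}
Let $B_1,\dots,B_k$ be nonempty subsets of $\Lambda$ of cardinality at most $M$, and let $v_1,\dots,v_k\in\R^\Lambda$ satisfy
\begin{equation}
\label{e:dominance}
v_i(y)\ge1\quad\text{and}\quad\sum_{j\ne i}|v_j(y)|\le\frac14\qquad\text{for all $i$ and all }y\in B_i.
\end{equation}
Fix $\bar n\in\R^\Lambda$ and set $Q_i(n)=\langle v_i,n-\bar n\rangle$.
Let $(H_\zeta)_{\zeta\in\R^\Lambda}$ be a measurable family of energies, and let $h_1,\dots,h_k\in\R^\Lambda$ be such that, for all $\zeta$ and all $t\in\R^k$,
\begin{equation}
\label{e:shift}
H_{\zeta+\sum_it_ih_i}(n)-H_\zeta(n)-t\cdot Q(n)\quad\text{does not depend on }n.
\end{equation}
Draw a standard Gaussian vector $\zeta$, and then $n$ from the Gibbs measure of $H_\zeta$ at temperature $T\ge0$.
Then, for all $R_1,\dots,R_k\ge1$, the probability that for every $i$, $|Q_i(n)|\le R_i$ and $B_i$ contains a soft site, is at most
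\[
\prod_{i=1}^k\Big(72\,k\,\|h_i\|_2\,R_i\,(E+T\log M+Tk)\Big).
\]
\end{lemma}

\begin{proof}
By \eqref{e:dominance}, the $v_i$ are linearly independent, and by \eqref{e:shift} so are the $h_i$.
Write $\zeta=\zeta^\perp+\sum_it_ih_i$, with $\zeta^\perp$ orthogonal to the $h_i$.
The vector $t$ is Gaussian and independent of $\zeta^\perp$, and its covariance is the inverse of the Gram matrix of the $h_i$.
By Hadamard's inequality, its density is at most $\prod_i\|h_i\|_2$.
We fix $\zeta^\perp$.
Up to an additive constant, the energy is then $\mathcal H_t=H_{\zeta^\perp}+t\cdot Q$.
Let $P_t$ be its Gibbs measure, and let
\[
F(t)=-T\log\sum_n e^{-\mathcal H_t(n)/T}\ \text{ if }T>0,\qquad F(t)=\min_n\mathcal H_t(n)\ \text{ if }T=0.
\]

Cover $\prod_i[-R_i,R_i]$ by at most $\prod_i(9kR_i)$ cubes of side $1/(4k)$.
Fix one such cube, with center $q$, and fix $\sigma\in\{-1,1\}^k$.
Let $S_t$ be the set of configurations $n$ such that $Q(n)$ lies in the cube, and such that each $B_i$ contains a site $y$ that is soft for $\mathcal H_t$ and satisfies $1-2n_y=\sigma_i$.
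Note that $\|Q(n)-q\|_1\le1/8$ on $S_t$.
Summing over the cubes and over $\sigma$, it is enough to prove
\begin{equation}
\label{e:integral}
\int_{\R^k}P_t(S_t)\dd t\le\big(2E+2T\log M+4Tk\big)^k.
\end{equation}

Let $a\in(0,1)$, and let $t,t'$ satisfy $P_t(S_t)\ge a$ and $P_{t'}(S_{t'})\ge a$.
Choose $i$ such that $|t_i'-t_i|=\|t'-t\|_\infty=:D$.
Exchanging $t$ and $t'$ if needed, we have $\sigma_i(t'_i-t_i)=-D$.
For $n\in S_t$, choose a soft site $y\in B_i$ with $1-2n_y=\sigma_i$, and let $n^*$ be obtained by flipping it.
Then $Q_j(n^*)=Q_j(n)+\sigma_iv_j(y)$ for all $j$, so that \eqref{e:dominance} gives
\[
\mathcal H_{t'}(n^*)=\mathcal H_t(n^*)+(t'-t)\cdot Q(n^*)\le \mathcal H_t(n)+E+(t'-t)\cdot q+\frac D8-D+\frac D4 .
\]
The map $n\mapsto n^*$ is at most $M$-to-one.
Keeping only its image in the partition function at $t'$, we get
\begin{equation}
\label{e:one}
F(t')\le F(t)+T\log(M/a)+E+(t'-t)\cdot q-\frac{5D}8 .
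\end{equation}
On the other hand, $\mathcal H_t(n)\le\mathcal H_{t'}(n)-(t'-t)\cdot q+D/8$ for $n\in S_{t'}$.
Keeping only $S_{t'}$ in the partition function at $t$, we get
\begin{equation}
\label{e:two}
F(t)\le F(t')+T\log(1/a)-(t'-t)\cdot q+\frac D8 .
\end{equation}
Both inequalities also hold for $T=0$, because $S_t$ and $S_{t'}$ then contain minimizers of $\mathcal H_t$ and $\mathcal H_{t'}$, respectively.
Adding \eqref{e:one} and \eqref{e:two} yields
\[
D\le D(a):=2E+2T\log M+4T\log(1/a).
\]
Hence $\{t:P_t(S_t)\ge a\}$ has Lebesgue measure at most $D(a)^k$, and the left-hand side of \eqref{e:integral} is at most $\int_0^1D(a)^k\dd a$.
Since $\int_0^1\log^k(1/a)\dd a=k!\le k^k$, Minkowski's inequality gives \eqref{e:integral}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:background}, and of Theorem~\ref{t:site} for $d=3$}

We treat two cases together.
In case (a), $s>0$ and we set $\gamma=1$.
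In case (b), $W>0$ and we set $\gamma=1+d/2$.
We prove that
\begin{equation}
\label{e:goal}
\cN(E,T)\le\delta^{d/\gamma}\exp\Big(C\sqrt{\log(1/\delta)}\Big),
\end{equation}
which contains both statements.
Since $\cN\le1$, we may assume that $\delta$ is small.
Let
\[
\Theta=\log^3(1/\delta),\qquad k=\Big\lceil\sqrt{2d\log_2(1/\delta)}\Big\rceil+1,
\]
and let $L=2^J$ be the largest power of two such that $L^\gamma\le1/(\delta\Theta^2)$.
We take $N$ so large that $2^pL\le N^{9/10}$.

\paragraph{The gates.}
Fix $x\in\Lambda''$.
For $p\le j\le J$, let $f^x_j=f_j(\cdot-x)$, and let $u^x_j$ be the restriction of $u_j(\cdot-x)$ to $\Lambda$.
The support of $f_j^x$ and the annulus $x+A_j$ lie in $\Lambda'$.
Define
\[
\begin{array}{lllll}
\text{(a)}&\zeta=\xi,& h_j=-f^x_j/s,& Q_j=\langle u^x_j,n-m\rangle,& R_j=C_0\Theta\,2^{jd/2},\\[3pt]
\text{(b)}&\zeta=\xi',& h_j=u^x_j/W,& Q_j=\langle u^x_j,n-\nu\rangle,& R_j=C_0\Theta\,2^{j},
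\end{array}
\]
where $C_0\geq 1$ is chosen below.
Adding $th_j$ to $\zeta$ replaces $\nu$ by $\nu-tf^x_j$ in case (a), and $V$ by $V+tu^x_j$ in case (b).
In both cases, this adds $t\langle u_j^x,n\rangle$ to \eqref{e:H}, up to a term independent of $n$.
So \eqref{e:shift} holds conditionally on all the disorder except $\zeta$.
By Lemma~\ref{l:gates},
\begin{equation}
\label{e:capacitance}
\|h_j\|_2R_j\le C\Theta\,2^{j\gamma}.
\end{equation}

\paragraph{The range of the charges.}
Since $g$ is even,
\begin{equation}
\label{e:duality}
\langle u^x_j,n-\nu\rangle=\langle f^x_j,U^{n-\nu}\rangle .
\end{equation}
Let $G_x$ be the event that $|U^{n-\nu}(y)|\le\Theta$ whenever $|y-x|\le2^pL$, and that $|\langle u^x_j,\nu-m\rangle|\le\Theta\|u_j\|_2$ for all $p\le j\le J$.
By Proposition~\ref{p:potential}, \eqref{e:hoeffding} and the bound $L\le1/\delta$,
\[
\PP(G_x^c)\le CL^de^{-c\sqrt\Theta}+2Je^{-c\Theta^2}\le\delta^d
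\]
for small $\delta$.
By \eqref{e:duality}, Lemma~\ref{l:gates} and the inequality $2^j\le2^{jd/2}$, we can fix $C_0$ so that on $G_x$, we have $|Q_j|\le R_j$ for all $p\le j\le J$.

\paragraph{Few annuli contain soft sites.}
For any $x\in\Lambda$, let $\kappa(x)$ be the number of indices $j\in\{0,\dots,J\}$ such that $x+A_j$ contains a soft site.
If $\kappa(x)>pk$, we can select among these indices $J\ge j_1>\dots>j_k\ge p$, with consecutive differences at least $p$.
For $x\in\Lambda''$ and a fixed such sequence, Lemma~\ref{l:gates} shows that $B_i=x+A_{j_i}$ and $v_i=u^x_{j_i}$ satisfy \eqref{e:dominance}.
We apply Lemma~\ref{l:volume} with $M=(4L)^d$.
As $k(1+\log M+k)\le C\Theta^{1/2}$, it follows from \eqref{e:capacitance} that the factor associated with the index $j$ is at most
\[
C\Theta^{3/2}\delta\,2^{j\gamma}\le\frac12\Big(\frac{2^j}L\Big)^\gamma\le2^{j-J-1}
\]
for small $\delta$.
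Since $j_i\le J-i+1$, summing over the sequences gives, for $x\in\Lambda''$,
\begin{equation}
\label{e:kappa}
\PP(\kappa(x)>pk)\le\delta^d+\prod_{i=1}^k\ \sum_{j\le J-i+1}2^{j-J-1}\le\delta^d+2^{-k(k-1)/2}\le2\delta^d.
\end{equation}

\paragraph{Conclusion.}
Cover $\Lambda$ by $\lceil N/L\rceil^d$ cubes with $L$ sites on each side.
Each has diameter less than $2L$.
In a given cube, the set of soft sites $x$ with $\kappa(x)\le pk$ thus satisfies the hypothesis of Lemma~\ref{l:count} with $pk$ in place of $k$, and it has at most $7^{dpk}$ elements.
The other soft sites either lie outside $\Lambda''$, or are accounted for by \eqref{e:kappa}.
Letting $N\to\infty$,
\[
\cN(E,T)\le7^{dpk}L^{-d}+2\delta^d\le 7^{dpk}\,2^d\,(\delta\Theta^2)^{d/\gamma}+2\delta^d .
\]
This proves \eqref{e:goal}. \qed

\subsection{Proof of Theorem~\ref{t:site} for $d=2$}
\label{s:two}

Here $d/\gamma=1$ in case (b), so \eqref{e:goal} gives no gap.
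We gain a little from the fact that the potential cannot fluctuate by order one on every scale.

Let $T=0$ and let $E$ be small.
Since $W>0$, the ground state $n$ is almost surely unique.
Let $j\ge p$ be such that $\ell=2^j\le E^{-1/4}$, let $N$ be large, and let $x\in\Lambda''$.
We keep the notation of case (b), and write $Q_j^x$ for the random variable $Q_j(n)$.
Let $Y_j^x$ be the number of soft sites in $x+A_j$, and consider the concave function $F(t)=\min(H+tQ_j)$.

If $y\in x+A_j$ is soft and $\sigma=1-2n_y$, testing with $n$ and with $n$ flipped at $y$ gives
\[
F(2\sigma E)\le F(0)+2\sigma EQ_j^x,\qquad F(-2\sigma E)\le F(0)+E-2\sigma EQ^x_j-2E.
\]
Together with concavity, this shows that
\begin{equation}
\label{e:second}
E\,\mathbf 1_{\{Y^x_j\ge1\}}\le2F(0)-F(2E)-F(-2E)=\int_0^{2E}\big(F'(-t)-F'(t)\big)\dd t.
\end{equation}
For each $t$, almost surely, $F'(t)$ is the value of $Q_j$ at the ground state for the disorder $\xi'+th_j$.
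Therefore $\EE F'(t)=\EE[Q^x_jZ_t]$, where $Z_t=\exp(t\langle h_j,\xi'\rangle-t^2\|h_j\|_2^2/2)$.
For $|t|\le2E$ we have $|t|\|h_j\|_2\le CE^{3/4}\le1$, so that
\[
\EE(Z_t-Z_{-t})^2=4\sinh\big(t^2\|h_j\|_2^2\big)\le Ct^2\ell^2 .
\]
Taking expectations in \eqref{e:second} and using the Cauchy--Schwarz inequality,
\[
\PP(Y^x_j\ge1)\le CE\ell\,\big(\EE (Q_j^x)^2\big)^{1/2}.
\]
Next, two distinct sites $y_1,y_2$ are both soft with probability at most $CE^2$.
This is Lemma~\ref{l:volume} with $k=2$, $\zeta=\xi'$, $B_i=\{y_i\}$, $v_i=\mathbf 1_{\{y_i\}}$, $h_i=v_i/W$, $\bar n=0$ and $R_i=1$.
Since $Y\le\mathbf 1_{\{Y\ge1\}}+Y(Y-1)/2$ for every integer $Y\ge0$,
\begin{equation}
\label{e:EY}
\EE Y^x_j\le CE\ell\,\big(\EE (Q_j^x)^2\big)^{1/2}+CE^2\ell^4.
\end{equation}

Set $w_j^2=N^{-2}\,4^{-j}\sum_{x\in\Lambda''}\EE(Q^x_j)^2$.
All but $o(N^2)$ sites belong to $x+A_j$ for exactly $\#A_j\ge c\ell^2$ choices of $x\in\Lambda''$.
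Summing \eqref{e:EY} over $x\in\Lambda''$ and using Cauchy--Schwarz again, we obtain, as $N\to\infty$,
\begin{equation}
\label{e:wj}
\frac1{N^2}\sum_{y\in\Lambda}\PP(|\eps_y|\le E)\le CEw_j+CE^{3/2}+o(1).
\end{equation}
By \eqref{e:duality}, $Q_j^x=(f_j\star v)(x)$ with $v=U^{n-\nu}\mathbf 1_{\Lambda'}$.
Proposition~\ref{p:potential} gives $\EE\|v\|_2^2\le CN^2$, so the last item of Lemma~\ref{l:gates} shows that the sum of the $w_j^2$ over the admissible $j$ is at most $C$.
There are at least $c\log(1/E)$ such indices.
For each $N$, one of them thus satisfies $w_j\le C/\sqrt{\log(1/E)}$.
We use it in \eqref{e:wj} and let $N\to\infty$. \qed

\section{Proofs: uniform control of the potential}
\label{s:potential}

We need a maximum principle and a barrier.
Both are proved in Appendix~\ref{s:appendix} by regularizing the kernel.

\begin{lemma}
\label{l:max}
Let $q:\Z^d\to[-1,1]$ be finitely supported. For every $x\in\Z^d$,
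\[
U^q(x)\le17+\max\Big(0,\ \max_{y:\,q(y)>0}U^q(y)\Big).
\]
\end{lemma}

\begin{lemma}
\label{l:barrier}
For every $R\ge1$, there is a function $b:\Z^d\to[0,\min(m,1-m)]$, supported in $\{|z|\le R\}$, such that
\[
U^b(0)-U^b(z)\ge c\min(|z|,R)^{3/4}-3\qquad\text{for all }z\in\Z^d.
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{p:potential}]
Let $x\in\Lambda'$, and take $b$ from Lemma~\ref{l:barrier} with $R=N^{9/10}$.
Since $R^{3/4}\ge N^{2/3}$ and $U^b$ vanishes at infinity,
\begin{equation}
\label{e:growth}
U^b(0)\ge cN^{2/3}-3,\qquad U^b(0)-U^b(y-x)\ge c|y-x|^{2/3}-3\quad\text{for }y\in\Lambda.
\end{equation}

Let $\theta_y=\max(0,(2n_y-1)\eps_y)$.
When $\theta_y>0$, flipping $y$ lowers the energy by $\theta_y$.
This operation is injective and $T\le1$, so $\PP(\theta_y>a)\le e^{-a}$ for all $a\ge0$.

We now trade the background for its mean.
The error is the potential $\psi=U^{\nu-m}$, where $\nu-m$ is seen as an element of $\R^\Lambda$.
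For $\sigma\in\{-1,1\}$, consider the charge
\[
q=\sigma(n-m)+b(\cdot-x)\in[-1,1]^\Lambda,\qquad U^q=\sigma U^{n-\nu}+\sigma\psi+U^b(\cdot-x).
\]
If $q(y)>0$, then $2n_y-1=\sigma$, because $b\le\min(m,1-m)$.
In that case $\sigma U^{n-\nu}(y)=\sigma\eps_y-\sigma V_y\le\theta_y+|V_y|$.
Applying Lemma~\ref{l:max} for both values of $\sigma$ and using \eqref{e:growth}, we get
\[
|U^{n-\nu}(x)|\le20+\max\Big(|\psi(x)|-cN^{2/3},\ \max_{y\in\Lambda}\big\{\theta_y+|V_y|+|\psi(y)-\psi(x)|-c|y-x|^{2/3}\big\}\Big).
\]

It remains to bound this supremum.
Let $r=|y-x|\ge1$.
The squared $\ell^2$ norm of $z\mapsto g(y-z)-g(x-z)$ is at most
\[
4\sum_{0<|z|\le3r}\frac1{|z|^2}+C\sum_{|z|>2r}\frac{r^2}{|z|^4}\le Cr ,
\]
and similarly $\sum_{z\in\Lambda}g(x-z)^2\le CN$.
Let $a\ge1$ and $a_y=a+c|y-x|^{2/3}/3$.
Since $r\le Ca_y^{3/2}$, inequality \eqref{e:hoeffding} gives
\[
\PP\big(|\psi(y)-\psi(x)|>a_y\big)\le2\exp(-ca_y^2/r)\le2\exp(-c\sqrt{a_y}).
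\]
In the same way, $\PP(|\psi(x)|>a+cN^{2/3})\le2\exp(-c\sqrt a)$.
The variables $\theta_y$ and $|V_y|$ have exponential tails, uniformly in $y$ and $N$.
A union bound, which needs no independence, finally gives
\[
\PP\big(|U^{n-\nu}(x)|>20+3a\big)\le2e^{-c\sqrt a}+C\sum_{y\in\Z^d}e^{-c\sqrt{a_y}}\le Ce^{-c\sqrt a}.\qedhere
\]
\end{proof}

\appendix
\section{Proof of auxiliary lemmas}
\label{s:appendix}

\subsection{Auxiliary lemmas for Theorems~\ref{t:background} and~\ref{t:site}}

\begin{proof}[Proof of Lemma~\ref{l:gates}]
In this proof, constants depend only on $d$.
For $r\ge1$, let $\lambda_r$ be the uniform probability measure on $\{z\in\Z^d:|z|\le r\}$, and let $G_r=U^{\lambda_r}$.
We first note that
\begin{equation}
\label{e:Gr}
\frac c{r+|y|}\le G_r(y)\le\frac C{r+|y|},\qquad|G_r(y)-G_r(0)|\le C|y|^{1/2}r^{-3/2}.
\end{equation}
For the lower bound, every point of the ball is within distance $r+|y|$ of $y$, and at most one of them equals $y$.
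The upper bound is clear if $|y|\ge2r$, and otherwise follows from $\sum_{0<|z|\le3r}|z|^{-1}\le Cr^{d-1}$.
For the last bound, we average over $z\sim\lambda_r$ the inequality
\[
|g(y-z)-g(z)|\le|y|^{1/2}\big((1\vee|z|)^{-3/2}+(1\vee|y-z|)^{-3/2}\big),
\]
and use $3/2<d$.

Let $\eta\in(0,1)$ and $\ell=2^j\ge1/\eta$.
We combine three concentric balls:
\[
f_j=C_1\ell\,\big(\lambda_\ell-\beta\lambda_{\eta\ell}-(1-\beta)\lambda_{\ell/\eta}\big),\qquad\beta=\frac{G_\ell(0)-G_{\ell/\eta}(0)}{G_{\eta\ell}(0)-G_{\ell/\eta}(0)}.
\]
For small $\eta$, \eqref{e:Gr} shows that $0\le\beta\le C\eta\le 1$, and then that $u_j\ge C_1(c-C\eta)$ on $A_j$.
We fix $\eta$, and then $C_1$, so that $u_j\ge1$ on $A_j$.
The bounds on $\|f_j\|_1$ and $\|f_j\|_2$ are immediate.

By \eqref{e:Gr}, $|u_j|\le C$ everywhere.
The choice of $\beta$ ensures that $u_j(0)=0$, so \eqref{e:Gr} also gives $|u_j(y)|\le C(|y|/\ell)^{1/2}$.
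Since $f_j$ has total charge zero, for $|y|\ge2\ell/\eta$ we have $|u_j(y)|\le\sum_z|f_j(z)||g(y-z)-g(y)|\le C\ell^2/|y|^2$.
Altogether,
\[
|u_j(y)|\le C\min\big((|y|/\ell)^{1/2},(\ell/|y|)^2\big).
\]
As $d<4$, this yields $\|u_j\|_2^2\le C\ell^d$.
It also yields $\sum_{|i-j|\ge p}|u_i(y)|\le C2^{-p/2}$ for $y\in A_j$.
We choose $p$ such that this is at most $1/4$ and $2^p\ge1/\eta$.

For the last item, let $\omega\in[-\pi,\pi]^d\setminus\{0\}$.
Since $f_j$ has total charge zero, its Fourier transform satisfies $|\hat f_j(\omega)|\le C\ell^2|\omega|$.
For each coordinate vector $e$,
\[
|1-e^{\mathrm i\,\omega\cdot e}|\,|\hat\lambda_r(\omega)|\le\|\lambda_r-\lambda_r(\cdot-e)\|_1\le C/r,
\]
so that $|\hat f_j(\omega)|\le C/|\omega|$ as well.
Hence $\sum_j4^{-j}|\hat f_j(\omega)|^2\le C\sum_j\min(2^j|\omega|,2^{-j}|\omega|^{-1})^2\le C$, and we conclude by Plancherel's theorem.
\end{proof}

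\begin{proof}[Proof of Lemma~\ref{l:count}]
We argue by induction on $k$.
If $k=0$, then $Y$ has at most one point.
Let $k\ge1$, and suppose that $Y$ has diameter $D>0$.
Then $Y$ lies in a cube of side $D$.
Cutting this cube into $7^d$ equal cubes splits $Y$ into pieces of diameter at most $\sqrt3D/7<D/4$.
Every $x\in Y$ is at distance at least $D/2$ from some point of $Y$.
The annulus around $x$ that contains this point has inner radius greater than $D/4$, so it misses the piece containing $x$.
Each piece thus satisfies the hypothesis with $k-1$ in place of $k$.
\end{proof}

\subsection{Auxiliary lemmas for Proposition~\ref{p:potential}}

We view $\Z^d$ as a subset of $\R^3$, and use the regularized kernel $K(z)=\min(1/|z|,3)$.
It is continuous and superharmonic on $\R^3$, and harmonic away from the sphere $\{|z|=1/3\}$.
On the lattice, $K=g+3\cdot\mathbf 1_{\{0\}}$.

\begin{proof}[Proof of Lemma~\ref{l:max}]
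Let $\Phi(z)=\sum_yq(y)K(z-y)$ and $S=\sup_{\R^3}\Phi$.
Then $U^q(x)=\Phi(x)-3q(x)\le S+3$, so we may assume $S>0$.
The function $\Phi$ is continuous and vanishes at infinity.
It is subharmonic away from the spheres $\{|z-y|=1/3\}$ with $q(y)>0$.
It therefore attains the value $S$ at a point $z_*$ of one of these spheres, with center $y$ say.

The function $h=S-\Phi+q(y)K(\cdot-y)$ is positive and harmonic in the open ball of center $y$ and radius $2/3$.
Moreover $h(z_*)=3q(y)\le3$.
Harnack's inequality at half the radius gives $h(y)\le\frac92h(z_*)\le14$.
Since $h(y)=S-U^q(y)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:barrier}]
Let $b(z)=\min(m,1-m)\,(1+|z|)^{7/4-d}\,\mathbf 1_{\{|z|\le R\}}$, and let $\Phi=K\star b=U^b+3b$ on $\Z^d$.
The change of variable $y\mapsto z-y$ shows that
\[
\Phi(0)-\Phi(z)=\frac12\sum_{y\in\Z^d}\big(b(y)-b(z-y)\big)\big(K(y)-K(z-y)\big).
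\]
Both $b$ and $K$ are nonincreasing functions of the norm, so every term is nonnegative.
Let $z\neq0$ and $r=\min(|z|,R)$, and keep only the terms with $|y|\le r/3$.
For these, $|z-y|\ge2|z|/3\ge2|y|$ and $1+|z-y|\ge\frac54(1+|y|)$.
Hence $K(z-y)\le K(y)/2$ and $b(z-y)\le(4/5)^{1/4}b(y)$, so that
\[
\Phi(0)-\Phi(z)\ge c\sum_{|y|\le r/3}(1+|y|)^{3/4-d}\ge cr^{3/4}.
\]
Since $0\le\Phi-U^b\le3$, this proves the lemma.
\end{proof}

\end{document}
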